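# Sharp Phase Transitions of Non-Oracle Shuffled Regression at Every Superlogarithmic Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** In shuffled regression, $Y=\Pi^\natural XB+\sigma W$, one wants the permutation $\Pi^\natural$ without knowing the $p\times m$ matrix $B$. We locate the phase transition when $m$, $p$ and the number $h$ of permuted rows are proportional to the sample size $n$. We assume standard Gaussian $X$ and $W$, known $\sigma$, and bounded $\|B\|/\sigma$.

For every rank bound $r\gg\log n$, we give a closed formula for the minimax signal-to-noise ratio at which all but $o(n)$ rows can be matched. The formula joins a spiked-matrix transition at low rank to a graph-alignment transition at high rank. It is also the threshold for exact recovery if $r\ll\sqrt{n\log n}$ or if the permutation is unrestricted. With no rank constraint, the exact recovery threshold is $2\sqrt{p\log n/(mn)}$ for every positive fraction of permuted rows. In the remaining cases we determine the exact recovery threshold within a factor $\sqrt2$.

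These thresholds are attained by exhaustive search. When a positive fraction of the rows is unmoved, we also give a cubic-time algorithm that succeeds above an explicit curve in $h/n$. For $\log n\ll r\ll\sqrt{n/\log n}$, a low-degree bound gives evidence that this curve is the computational limit.

## 1 Introduction

This paper concerns the model

$$Y=\Pi^\natural XB+\sigma W. \tag{1}$$

The matrices $X\in\mathbb R^{n\times p}$ and $W\in\mathbb R^{n\times m}$ have independent standard normal entries. The permutation matrix $\Pi^\natural$ moves at most $h$ rows, and the goal is to recover it from $(X,Y)$. Throughout,

$$m/n\to\tau_m\in(0,\infty),\qquad p/n\to\tau_p\in(0,\infty),\qquad h/n\to\tau_h\in(0,1],$$

and $\mathsf{snr}=\|B\|_F^2/(m\sigma^2)$.

Zhang and Li (2023) asked where the phase transition lies in this limit. Using message passing and a Gaussian approximation, they predicted $\mathsf{snr}\approx4\log n/m$ in the oracle case, for a known scaled identity $B$. For unknown $B$ they predicted the behavior of one linear assignment estimator, including a largest tolerable $\tau_h$. This leaves open where the non-oracle problem itself becomes solvable, and whether a limit on $\tau_h$ is statistical or computational.

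### 1.1 Related work

The oracle case is Gaussian database alignment, whose thresholds are due to Dai et al. (2019). For unknown $B$ and many responses, Slawski et al. (2020), Zhang and Li (2020) and Zhang et al. (2022) give recovery conditions without sharp constants. Lufkin et al. (2024) obtain sharp thresholds for $m=1$ and $p=o(n)$. They list proportional dimensions and multiple responses as open problems.

The closest work is by Wang and Hu (2026), who match Gaussian databases with an unknown joint law. They show that the law costs nothing in dimension $o(\sqrt{n\log n})$. In dimension of order $\sqrt{n\log n}$ they find the almost exact threshold by an information criterion, and they prove a transposition converse for exact recovery. Niu et al. (2026) give a sufficient condition, up to a constant, when $B$ is a scaled rotation. Our ambient dimensions are of order $n$, and the two subspaces carrying the signal must themselves be found. At full rank our constant agrees with the one for Gaussian graph alignment (Ganassali, 2022; Wu et al., 2022).

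At low rank we meet a transition of the kind discovered by Baik et al. (2005). Kargin (2015) studies such transitions in unshuffled reduced-rank regression. Our sample weights are those of optimally weighted PCA (Hong et al., 2023). The logarithm in our formula appears for a fixed number of subcritical spikes in Onatski et al. (2014) and El Alaoui and Jordan (2018). The latter also use Gaussian integration by parts under the posterior. The pairwise tournament is a classical device of Le Cam and Birgé. Our evidence for hardness follows the scheme of Li (2026).

### 1.2 Our contributions

- **The statistical threshold.** For matrices of bounded spectral norm and rank at most $r\gg\log n$, the minimax threshold for almost exact recovery is
$$\mathsf{snr}_*=\frac rm\left(\frac{\tau_m\tau_p}{1+\tau_p+\tau_h(2-\tau_h)/(e^{\tau_h/u}-1)}\right)^{1/2},\qquad u=\frac{r^2}{4n\log n}. \tag{2}$$
Theorem 2 proves this, together with the exact recovery statements in the abstract. For $r\ll\sqrt{n\log n}$ the problem passes directly from no recovery to exact recovery, at a point that does not depend on $\tau_h$.

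- **The number of permuted rows.** For $\tau_h<1$, a cubic-time algorithm recovers $\Pi^\natural$ when $B/\sigma$ has bounded norm and $\omega(\log n)$ of its squared singular values exceed $\sqrt{\tau_m\tau_p/(\tau_p+(1-\tau_h)^4)}$ by a fixed factor (Theorem 1). At low rank, Theorem 3 proves a low-degree bound below the same curve.

### 1.3 Notations

We assume that $\sigma$ is known and set $\sigma=1$. In rows, (1) reads $y_i=B^\top x_{\pi^\natural(i)}+w_i$. The eigenvalues of $B^\top B$ are $\theta_1\ge\theta_2\ge\cdots$. We write $\|\cdot\|$ for the spectral norm and fix a constant $\Lambda$ with $\Lambda^4>\tau_m$. The matrix $Y_S$ consists of the rows of $Y$ in $S$. The set $\mathcal P_{n,h}$ contains the permutations that move at most $h$ points.

"With high probability" (w.h.p.) means with probability tending to one. The positive constants $c,C$ do not depend on $n$. The event $\mathcal O=\{\|X\|,\|W\|\le C\sqrt n\}$ has probability at least $1-e^{-cn}$. Limits may be checked along subsequences, so we assume when convenient that numerical sequences converge in $[0,\infty]$. Facts 1–7 are collected in Appendix E.

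## 2 Permutation Recovery Using Weighted Principal Components

A matrix $\hat B$ correlated with $B$ lets us score a pair by $x^\top\hat By$. To learn one, we reweight the responses by the design. Given training rows $S$, a matrix $K\succeq0$ and a number $\vartheta\ge0$, define

$$F=\vartheta K(I+\vartheta K)^{-1},\qquad M=Y_S^\top FY_S/n. \tag{3}$$

### 2.1 The algorithm

The input $t\in(0,1]$ is a lower bound on the fraction of unmoved rows. The constants $T$ and $\eta$ are chosen in Lemma 1.

**Algorithm 1.**

1. Split $[n]$ uniformly at random into $T$ folds of nearly equal size. Put $\alpha=1-4/T$, $\chi=\alpha+t^4\alpha^2/\tau_p$ and $\vartheta=\sqrt{\tau_m/\chi}$.
2. For each set $\mathcal F$ of three folds, let $S'$ be the first remaining fold and $S$ the union of the other $T-4$. Form $M$ with $K=t^2X_SX_S^\top/p+(1-t^2)I$. Let $P_1$ be its spectral projector on $(\tau_m+\vartheta\alpha+\eta,\infty)$, and let $P_2=I$. With $0/0=0$, set
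$$\hat B_q=\frac1nX_{S'}^\top Y_{S'}P_q,\qquad \zeta_{\mathcal F}(x,y)=\max_{q=1,2}\frac{x^\top\hat B_qy}{\|\hat B_qy\|}.$$
3. Accept $(i,j)$ if $\zeta_{\mathcal F}(x_j,y_i)\ge T\sqrt{12\log n}$ for every $\mathcal F$ containing the folds of $i$ and $j$.

The algorithm uses a constant number of eigendecompositions and matrix products, so it takes $O(n^3)$ operations.

It can also check a candidate. We call $\pi$ *strongly certified* if Algorithm 1, run with $t=1$ on the pairs $(x_{\pi(i)},y_i)$, accepts every $(i,i)$.

### 2.2 Recovery guarantee

Define

$$\theta_{\rm spec}(t)=\sqrt{\frac{\tau_m\tau_p}{\tau_p+t^4}},\qquad\theta_c=\theta_{\rm spec}(1).$$

A sequence of matrices $B$ is *$(t,\varepsilon)$-strong* if $\|B\|\le\Lambda$ and

$$\#\{j:\theta_j\ge(1+\varepsilon)\theta_{\rm spec}(t)\}+\|B\|_F^4/n\gg\log n.$$

**Theorem 1.** *Fix $\varepsilon>0$.*

*(a) Let $\tau_h<1$ and $t=1-\tau_h$. If $B$ is $(t,\varepsilon)$-strong and $\pi^\natural\in\mathcal P_{n,h}$, then w.h.p. Algorithm 1 accepts exactly the pairs $(i,\pi^\natural(i))$.*

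*(b) For any $B$ and $\pi^\natural$, w.h.p. no permutation other than $\pi^\natural$ is strongly certified. If $B$ is $(1,\varepsilon)$-strong, then $\pi^\natural$ is strongly certified w.h.p. If $B=0$, the probability that some permutation is strongly certified is at most $n^{-n}$.*

The proof uses the following lemma, proved in Appendix A.

**Lemma 1.** *There are $T$ and $\eta>0$, depending only on $t,\varepsilon,\tau_m,\tau_p$, with the following property. Suppose $B$ is $(t,\varepsilon)$-strong and $\pi^\natural$ fixes at least a fraction $t-o(1)$ of each fold. Then w.h.p. the training data for $\mathcal F$ are such that an independent true pair $(x,y)$ has $\zeta_{\mathcal F}(x,y)\ge T\sqrt{12\log n}$ with probability at least $1-n^{-2}$.*

*Proof of Theorem 1.* If $x$ is standard normal and independent of $y$ and the training data, each of the two scores is standard normal or zero. The pair then passes with conditional probability at most $n^{-6T^2}$.

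(a) The random folds satisfy the hypothesis of Lemma 1 w.h.p. If $j=\pi^\natural(i)$, the pair $(x_j,y_i)$ is independent of the training data for every relevant $\mathcal F$. Hence all true pairs are accepted w.h.p.

If $j\ne\pi^\natural(i)$, take $\mathcal F$ containing the folds of $i$, $j$ and $(\pi^\natural)^{-1}(j)$. Then $x_j$ is independent of $y_i$ and the training data. A union bound over $n^2$ pairs rejects all false pairs.

(b) Relabel $X$ so that $\pi^\natural$ is the identity, and let $\pi$ move $d$ points. Color its nontrivial cycles with three colors so that $i$ and $\pi(i)$ always differ. By the pigeonhole principle, there is a set $A$ of at least $d/(3T^2)$ moved points such that $A\cap\pi(A)=\emptyset$ and each of $A$, $\pi(A)$ lies in a single fold.

Take $\mathcal F$ containing these folds. The vectors $x_{\pi(i)}$, $i\in A$, are independent of each other, of $Y_A$ and of the training data. So $\pi$ is strongly certified with probability at most $n^{-2d}$. There are at most $n^d$ such permutations, and $\sum_{d\ge2}n^{-d}\to0$.

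The second claim follows from Lemma 1. If $B=0$, take $A$ to be a largest fold. Each permutation then passes with probability at most $n^{-6Tn}$. ∎

## 3 Location of the Phase Transition Points

### 3.1 The threshold for the non-oracle case

Let

$$\mathcal B(r,\rho)=\{B:\ \operatorname{rank}B\le r,\ \|B\|_F^2/m\ge\rho,\ \|B\|\le\Lambda\}.$$

Besides $\mathsf{snr}_*$ from (2), we need a threshold associated with swapping two rows:

$$\mathsf{snr}_{\rm sw}=\frac rm\sqrt{\frac{\tau_m\tau_p}{1+\tau_p+u}}.$$

**Theorem 2.** *Let $\log n\ll r\le\min(p,m)$ and fix $\varepsilon\in(0,1)$.*

*(a) If $\rho\le(1-\varepsilon)\mathsf{snr}_*$, there is a prior on $\mathcal B(r,\rho)\times\mathcal P_{n,h}$ under which every estimator w.h.p. mismatches at least $\varepsilon h/2$ rows. If also $u\to0$, it mismatches at least $(1-o(1))h$ rows.*

*(b) If $\rho\ge(1+\varepsilon)\mathsf{snr}_*$, some estimator mismatches $o(n)$ rows w.h.p., uniformly over $\mathcal B(r,\rho)\times\mathcal P_{n,h}$.*

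*(c) If $\rho\ge(1+\varepsilon)\max(\mathsf{snr}_*,\mathsf{snr}_{\rm sw})$, some estimator recovers $\pi^\natural$ exactly w.h.p., uniformly over the same set.*

*(d) If $r=\min(p,m)$ and $\rho\le(1-\varepsilon)\mathsf{snr}_{\rm sw}$, there is a prior on this set under which the probability of exact recovery tends to zero for every estimator.*

The estimators may use $r$, $h$, $\varepsilon$ and $\Lambda$.

**Remark 1.** The inequality $e^x-1\ge x$ gives $\mathsf{snr}_{\rm sw}\le\sqrt{2-\tau_h}\,\mathsf{snr}_*$. The two thresholds are also asymptotically equal when $u\to0$. So the exact recovery threshold is $\mathsf{snr}_*$ if $\tau_h=1$ or $u\to0$, and it is $\mathsf{snr}_{\rm sw}$ if $r=\min(p,m)$. In all cases it lies between $\mathsf{snr}_*$ and $\sqrt{2-\tau_h}\,\mathsf{snr}_*$.

### 3.2 Proof outline

Put $\chi_t=1+t^2/\tau_p$, so that $\theta_c^2\chi_1=\tau_m$. For $\theta<\theta_c$ define

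$$\mu_\theta(t)^2=\frac{r^2\theta^2t}{n\tau_p(\tau_m-\theta^2\chi_t)},\qquad
\mathcal J(\theta)=\frac n2\int_{1-\tau_h}^1\mu_\theta(t)^2\,dt=\frac{r^2}4\log\frac{\tau_m-\theta^2\chi_{1-\tau_h}}{\tau_m-\theta^2\chi_1}.$$

Think of $B$ as having $r$ squared singular values equal to $\theta$. Then $\mu_\theta(t)$ is the standardized score of a true pair, after learning from $tn$ matched pairs and all the responses.

Let $\theta_*=m\,\mathsf{snr}_*/r$ and $\theta_{\rm sw}=m\,\mathsf{snr}_{\rm sw}/r$. Substitution gives

$$\mathcal J(\theta_*)=\tau_hn\log n,\qquad\mu_{\theta_{\rm sw}}(1)^2=4\log n. \tag{4}$$

Both $\mu_\theta(t)^2/\theta^2$ and $\mathcal J(\theta)/\theta^2$ are nondecreasing in $\theta$. The proof has three phases.

- **Phase I: Learning.** Above $\theta_c$, Theorem 1 applies. Below $\theta_c$, a predictor built from the resolvent of $M$ attains $\mu_\theta(t)$ (Appendix A).
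- **Phase II: Sequential validation.** We require each block of a candidate's pairs to be predicted well from other blocks. A wrong row validated after $tn$ others costs $\mu_\theta(t)^2/2$ in the exponent, against an entropy of $\log n$ (Appendix B).
- **Phase III: The converse.** Two integration-by-parts identities bound the size of the posterior mean of the signal. Integrating this bound shows that the permuted rows carry at most $\mathcal J(\theta)+o(n\log n)$ nats (Appendix C).

### 3.3 Two illustrating examples

**Example 1 (No rank constraint).** For $r=\min(p,m)$, the exact recovery threshold is $2\sqrt{p\log n/(mn)}$ for every $\tau_h\in(0,1]$. It equals $\sqrt{\tau_p\,\mathsf{snr}_{\rm oracle}}$ asymptotically, where $\mathsf{snr}_{\rm oracle}=4\log n/m$. For every $\tau_h<1$, Algorithm 1 succeeds once $\|B\|\le\Lambda$ and $\mathsf{snr}\gg\sqrt{\log n/n}$.

**Example 2 (Low rank).** For $\log n\ll r\ll\sqrt{n\log n}$, the transition occurs when $\theta=\|B\|_F^2/r$ crosses the constant $\theta_c$. If $\tau_m=\tau_p=1/4$, then $\theta_c\approx0.224$. At $\theta=0.4$, exhaustive search recovers every permutation, while the guarantee for Algorithm 1 covers $\tau_h<0.387$.

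## 4 The Maximum Number of Permuted Rows

Suppose $B$ has $r\gg\log n$ squared singular values equal to $\theta\in(\theta_c,\sqrt{\tau_m})$. By Theorem 1(a), Algorithm 1 succeeds when

$$\tau_h<1-\big[\tau_p(\tau_m/\theta^2-1)\big]^{1/4}. \tag{5}$$

Theorem 1(b) shows that this restriction is not statistical. To examine whether it is computational, consider the prior

$$B=\sqrt{\theta/p}\;GV^\top, \tag{6}$$

where $G\in\mathbb R^{p\times r}$ and $\sqrt m\,V\in\mathbb R^{m\times r}$ are independent standard Gaussian matrices. Let $\mathbb P$ be the law of $(X,Y)$ under (6), with $\pi^\natural$ uniform among permutations moving exactly $h$ points. Let $\mathbb Q$ be the law when $B=0$.

**Theorem 3.** *Let $\log n\ll r\ll\sqrt{n/\log n}$, and fix $\theta$ with $\theta_c<\theta<\theta_{\rm spec}(1-\tau_h)$.*

*(a) If $f(X,Y)$ is a polynomial in $Y$ of degree $D=o(n/\log n)$, with coefficients depending arbitrarily on $X$, then $(\mathbb E_{\mathbb P}f)^2\le e^{Cr^2}\mathbb E_{\mathbb Q}f^2$.*

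*(b) An algorithm that recovers $\pi^\natural$ w.h.p. under $\mathbb P$ yields, with $O(n^3)$ further operations, a test of power $1-o(1)$ and size at most $n^{-n}$.*

Li (2026) shows that such a pair of statements excludes efficient recovery under a version of the low-degree heuristic. Theorem 3 is therefore evidence that (5) is the computational limit at these ranks. It is not a proof of hardness.

## 5 Conclusion

For Gaussian designs in proportional dimensions and coefficients of bounded spectral norm, (2) is the minimax threshold for almost exact recovery at every rank $r\gg\log n$. At low rank, the fraction of permuted rows does not affect this threshold, but it does determine the threshold of our efficient algorithm.

Three questions remain. We have not proved that $\mathsf{snr}_{\rm sw}$ is necessary for exact recovery when $\tau_h<1$ and $\sqrt{n\log n}\lesssim r<\min(p,m)$. We do not treat $r=O(\log n)$. The best constant attainable in polynomial time at high rank is also not determined here.

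## Appendix A Analysis of the Predictors

### A.1 Supporting lemmas

Every matrix $K$ used in this appendix is a function of $XX^\top$. It has bounded norm on $\mathcal O$. By the Marchenko–Pastur law, its eigenvalue counting measure divided by $n$ has a limit $\nu$. Write $\alpha=\int\kappa\,d\nu$ and $\chi=\int\kappa^2d\nu$, in agreement with Algorithm 1.

For fixed $\vartheta>0$, let $f(\kappa)=\vartheta\kappa/(1+\vartheta\kappa)$ and

$$g(s)=\frac{\tau_m}s+\int\frac f{1-sf}\,d\nu.$$

This function is strictly convex on an interval $(0,1+c)$. Since $f/(1-f)=\vartheta\kappa$,

$$g(1)=\tau_m+\vartheta\alpha,\qquad g'(1)=\vartheta^2\chi-\tau_m.$$

Let $W_0$ be a standard Gaussian matrix with $|S|$ rows and $m-o(n)$ columns, independent of $X$. Put

$$R(z)=\big(I-F^{1/2}W_0W_0^\top F^{1/2}/(nz)\big)^{-1}.$$

**Lemma 2.** *For each $s\in(0,1+c)$, we have $\|F^{1/2}W_0\|^2/n\le g(s)+o_P(1)$. If $g'(s)<0$, then at $z=g(s)$ we have $I\preceq R\preceq CI$ w.h.p. Moreover, for every $E=E(X)$ of bounded norm,*

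$$\operatorname{tr}E\big[R-(I-sF)^{-1}\big]=o_P(n),\qquad
\operatorname{tr}E\Big[R'-\frac{F(I-sF)^{-2}}{g'(s)}\Big]=o_P(n).$$

*Proof.* Condition on $X$, and let $\omega,\omega'$ be independent standard normal vectors. The Sudakov–Fernique inequality gives

$$\mathbb E\|F^{1/2}W_0\|\le\mathbb E\max_{\|v\|=1}\big(\omega^\top F^{1/2}v+\|F^{1/2}v\|\,\|\omega'\|\big).$$

Apply Cauchy–Schwarz with $v^\top(I-sF)v+s\,v^\top Fv=1$. The maximum is at most $\big(\omega^\top F(I-sF)^{-1}\omega+\|\omega'\|^2/s\big)^{1/2}$. Gaussian concentration proves the first claim.

If $g'(s)<0$, apply the first claim at a slightly larger $s$. It shows that $z$ exceeds the spectrum by a constant, which bounds $R$.

Fact 5 gives the first trace estimate at nonreal points. By Vitali's theorem it extends, with its derivative, to a neighborhood of $z$. The function $s(\cdot)$ in Fact 5 is analytic to the right of $\inf g$ and vanishes at infinity. It is therefore the inverse of the decreasing branch of $g$. ∎

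Now let $B=U\Theta^{1/2}V^\top$ be a thin singular value decomposition, with rank $o(n)$ and $\|B\|\le\Lambda$. The quantities we study are unchanged by $(X,B)\mapsto(XO^\top,OB)$ for orthogonal $O$. We may therefore take $U$ Haar distributed and independent of $(X,W)$.

Let $\bar X$ have rows $x_{\pi^\natural(i)}$, $i\in S$. Complete $V$ to an orthogonal matrix by $V_\perp$, and take $W_0=Y_SV_\perp$.

**Lemma 3.** *Let $g'(s)<0$ and $z=g(s)$. The $V_\perp$ block of $zI-M$ is at least $cI$ w.h.p. Its Schur complement satisfies, in spectral norm,*

$$\Sigma=\frac{\tau_m}sI-\frac{\operatorname{tr}[\bar X^\top F(I-sF)^{-1}\bar X]}{np}\,\Theta+o_P(1). \tag{7}$$

*When $\Sigma$ is invertible,*

$$F^{1/2}Y_S(zI-M)^{-1}V=RF^{1/2}Y_SV\Sigma^{-1}. \tag{8}$$

*Proof.* The first claim follows from Lemma 2. Block inversion gives (8) and

$$\Sigma=zI-V^\top Y_S^\top F^{1/2}RF^{1/2}Y_SV/n.$$

Here $Y_SV=\bar XU\Theta^{1/2}+W_SV$, and $(U,W_SV)$ is independent of $(X,R)$. By Fact 3,

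$$\Sigma=\Big(z-\frac{\operatorname{tr}FR}n\Big)I-\frac{\operatorname{tr}(\bar X^\top F^{1/2}RF^{1/2}\bar X)}{np}\,\Theta+o_P(1).$$

Lemma 2 evaluates the two traces. ∎

### A.2 Proof of Lemma 1

It suffices to find $q$ such that, w.h.p., $\ell=\operatorname{rank}P_q$ satisfies

$$\ell\ge\log n,\qquad\langle\hat B_q,B\rangle\gg\sqrt{\ell\log n}. \tag{9}$$

Indeed, on $\mathcal O$ we have $\|\hat B_q\|\le C$ and $\|\hat B_q\|_F^2\le C\ell$. By Fact 2, an independent true pair satisfies

$$x^\top\hat B_qy\ge\langle\hat B_q,B\rangle-C\sqrt{\ell\log n},\qquad\|\hat B_qy\|\le C\sqrt\ell$$

with probability at least $1-n^{-2}$.

**Case 1: $\|B\|_F^4\gg n\log n$.** The variable $\langle\hat B_2,B\rangle=n^{-1}\sum_{i\in S'}x_i^\top By_i$ has mean at least $c\|B\|_F^2$ and variance $O(\|B\|_F^2/n)$. This gives (9).

**Case 2: $\|B\|_F^4=O(n\log n)$.** Choose $T$ so large that $(1+\varepsilon)\theta_{\rm spec}(t)\ge(1+\varepsilon/2)\vartheta$. Then $\ell_0\gg\log n$ of the $\theta_j$ are at least $(1+\varepsilon/2)\vartheta$.

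Let $B_0$ be $B$ with its singular values below $n^{-1/8}$ deleted. It has rank $o(n)$. Replacing $B$ by $B_0$ changes $M$ by $o(1)$ in norm on $\mathcal O$. We apply Lemma 3 to $B_0$.

Consider

$$\mathbb E\|X_S^\top\bar X\|_F^2=\sum_{i,j\in S}\mathbb E\,(x_i^\top x_j)(x_{\pi^\natural(i)}^\top x_{\pi^\natural(j)}).$$

All terms are nonnegative by Wick's formula. Each diagonal term is at least $p^2$, and each ordered pair of distinct fixed points contributes $p$. The variance of $\|X_S^\top\bar X\|_F^2$ is $O(n^4)$ by the Poincaré inequality. Hence

$$\frac{\operatorname{tr}(\bar X^\top K\bar X)}{np}\ge(1-t^2)\alpha+t^2\Big(\alpha+\frac{t^2\alpha^2}{\tau_p}\Big)-o_P(1)=\chi-o_P(1).$$

For $s<1$, the coefficient of $\Theta$ in (7) is therefore at least $\vartheta\chi-C(1-s)-o_P(1)$. Since $\vartheta^2\chi=\tau_m$, we have $g'(1)=0$ and $g'(s)<0$. Fix $s$ close enough to one that $\Sigma$ has at least $\ell_0$ negative eigenvalues w.h.p. Put $\eta=(g(s)-g(1))/2>0$. By the law of inertia, $\ell=\operatorname{rank}P_1\ge\ell_0$.

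Every unit vector $v$ in the range of $P_1$ has $\|F^{1/2}Y_Sv\|^2\ge n(g(1)+\eta)$. Lemma 2 gives $\|F^{1/2}W_S\|^2\le n(g(1)+o_P(1))$. The triangle inequality forces $\|Bv\|\ge c$, so $\|BP_1\|_F^2\ge c\ell$.

Finally, let $\bar X'$ contain the true covariates of the rows in $S'$. Then

$$n\langle\hat B_1,B\rangle=\operatorname{tr}(P_1B^\top\bar X'^\top X_{S'}B)+\langle W_{S'},X_{S'}BP_1\rangle.$$

Given $(X,W_S)$, the last term is centered Gaussian with variance $O(n\ell)$ w.h.p. In the first term we may replace $B$ by $B_0$ at cost $o(n\ell)$. Fact 3, applied to $XU$, gives $U^\top\bar X'^\top X_{S'}U=k'I+o_P(n)$, where $k'\ge cn$ counts the fixed points in $S'$. Thus $\langle\hat B_1,B\rangle\ge c\ell$, which gives (9). ∎

### A.3 The resolvent predictor

In this subsection the data are unshuffled. We use the responses in $S$ and the covariates in a subset $L\subseteq S$, with $|L|/n\to t$ and $|S|/n\to\alpha>0$.

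Let $X_L$ now denote $X_S$ with its rows outside $L$ set to zero. In (3), take $K=X_LX_L^\top/p+I_{S\setminus L}$, where $I_{S\setminus L}$ is the coordinate projector. Then $\chi=\alpha+t^2/\tau_p$. For a small constant $\eta_0>0$, define

$$\psi(x)=\frac1{\max\{\tau_m+\vartheta|S|/n-x,\ \eta_0\}},\qquad H=(I-F)Y_S\psi(M),\qquad\hat B_{L,S}=\frac{X_L^\top H}n.$$

Also put

$$\Delta=\tau_m-\vartheta^2\chi,\qquad\Phi=\sum_j\frac{\theta_j}{\tau_m-\theta_j\vartheta\chi}.$$

**Lemma 4.** *Let $\|B\|\le\Lambda$ and assume one of the following.*

*(i) $\vartheta>0$, $\operatorname{rank}B\le r=o(n)$, $\|B\|_F^2\ge cr$, and $\max(\vartheta,\theta_1)\vartheta\chi\le\tau_m-c_0$ for a constant $c_0>0$.*

*(ii) $\vartheta=0$ and $1\le\|B\|_F^2=o(n)$.*

*If $\eta_0$ is small enough in terms of $c_0,\vartheta,\Lambda,\tau_m,\tau_p$, then, up to factors $1+o_P(1)$,*

$$\langle KH,X_SB\rangle=n\chi\Phi,\qquad\|KH\|_F^2=n^2\chi/\Delta. \tag{10}$$

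*If $t>0$, then in the same sense*

$$\langle\hat B_{L,S},B\rangle=t\Phi,\qquad\|\hat B_{L,S}\|_F^2=nt\tau_p/\Delta. \tag{11}$$

*Proof.* (i) Apply Lemma 3 at $s=1$. Since $\operatorname{tr}(X_S^\top KX_S)/(np)\to\chi$,

$$\Sigma=\tau_mI-\vartheta\chi\Theta+o_P(1)\succeq(c_0/2)I.$$

By block inversion, $zI-M$ is positive definite with bounded inverse. For small $\eta_0$ we thus have $\psi(M)=(zI-M)^{-1}+o_P(1)$ in norm, and this error is negligible below.

Each $Q\in\{X_L,\ KX_S,\ \sqrt nK\}$ can be written as $Q=F^{1/2}(I-F)^{-1}E$, with $E=E(X)$ and $\|E\|\le C\sqrt n$. For $X_L$ this follows from $X_LX_L^\top\preceq pK$. Then $Q^\top H=E^\top F^{1/2}Y_S\psi(M)$.

For the first two choices of $Q$, equation (8), Fact 3 and Lemma 2 give

$$\langle Q^\top H,B\rangle=\operatorname{tr}\big(\Theta^{1/2}U^\top E^\top RF^{1/2}Y_SV\Sigma^{-1}\big)+o_P(nr)=\frac{\operatorname{tr}(Q^\top X_S)}p\,\Phi+o_P(nr).$$

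Next, $F^{1/2}Y_S(zI-M)^{-2}Y_S^\top F^{1/2}/n$ differs from $-R'(z)$ by a bounded matrix of rank $O(r)$. Since $g'(1)=-\Delta$, Lemma 2 gives

$$\|Q^\top H\|_F^2=n\|Q\|_F^2/\Delta+o_P(n^3).$$

Substituting the choices of $Q$ proves (10) and (11).

(ii) Here $H=Y_S/\tau_m$. By rotation invariance, $\langle Q^\top Y_S,B\rangle$ has mean $\|B\|_F^2\,\mathbb E\operatorname{tr}(Q^\top X_S)/p$. Its variance is $O(n\|B\|_F^2)$ by the Poincaré inequality. Also $\|Q^\top X_SB\|_F^2=o_P(n^3)$ and $\|Q^\top W_S\|_F^2=m\|Q\|_F^2+o_P(n^3)$. The same formulas follow. ∎

## Appendix B Proof of Theorem 2(b) and (c)

Let $\theta_\circ=\theta_*$ for (b), and $\theta_\circ=\max(\theta_*,\theta_{\rm sw})$ for (c). Every $B$ in the class has $\sum_j\theta_j\ge(1+\varepsilon)r\theta_\circ$.

If $u\to0$, then $\theta_\circ\to\theta_c$. Since $\theta_j\le\Lambda^2$, at least $cr\gg\log n$ of the $\theta_j$ exceed $(1+\varepsilon/2)\theta_c$. Theorem 1(b) then gives exact recovery.

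Assume now that $\lim u>0$. Decrease $\varepsilon$ so that $\lim(1+\varepsilon)\theta_\circ<\theta_c$. Put

$$\theta'=(1+\varepsilon/2)\theta_\circ,\qquad\vartheta=\lim\theta',\qquad\mu=\mu_{\theta'}.$$

Then $r\theta'\asymp\sqrt{n\log n}$ and $\mu(1)^2\asymp\log n$. Choose $\varepsilon_1>0$ with $(1+\varepsilon_1)\vartheta<\theta_c$.

The estimator first searches for a strongly certified permutation, with margin $\varepsilon_1$, and outputs it if there is one. By Theorem 1(b), this step w.h.p. gives no wrong answer, and it succeeds for $(1,\varepsilon_1)$-strong sequences. It remains to treat sequences with

$$\|B\|_F^2\asymp\sqrt{n\log n},\qquad\#\{j:\theta_j\ge(1+\varepsilon_1)\theta_c\}=O(\log n). \tag{12}$$

For the analysis, relabel $X$ so that $\pi^\natural$ is the identity.

**Step I: Learning from all subsets at once.** We claim that there is $c_1>0$ such that the following holds for every small enough constant $\gamma>0$, with $a=\lfloor\gamma n\rfloor$. W.h.p., for all $L\subseteq S$ with $|L|\ge a$ and $|S|\ge n-2a$, the matrix $\hat B=\hat B_{L,S}$ satisfies

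$$\|\hat B\|\le C,\qquad\|\hat B\|_F^2\ge cn,\qquad\langle\hat B,B\rangle\ge(1+c_1)\,\mu(|L|/n)\,\|\hat B\|_F. \tag{13}$$

The first bound holds on $\mathcal O$. By Fact 4, on $\mathcal O$ the matrix $\hat B$ is $C/\sqrt n$-Lipschitz in Frobenius norm, as a function of $(X,Y)$ or of $(X,W)$.

Suppose $\vartheta>0$, so that $r\asymp\sqrt{n\log n}$. Delete the exceptional singular values in (12). This changes $\hat B$ by $O(\sqrt{\log n})$ in Frobenius norm and $\langle\hat B,B\rangle$ by $o(r)$. The remaining matrix satisfies Lemma 4(i). If $\vartheta=0$, Lemma 4(ii) applies directly.

The function $x/(\tau_m-x\vartheta\chi)$ is increasing and convex on the relevant range. By Jensen's inequality, $\Phi\ge(1+\varepsilon-o(1))r\theta_\circ/\Delta$. So (11) gives

$$\frac{\langle\hat B,B\rangle^2}{\|\hat B\|_F^2}\ge(1-o_P(1))\frac{(1+\varepsilon)^2r^2\theta_\circ^2\,t}{n\tau_p\Delta},\qquad\Delta\le\tau_m-\vartheta^2\chi_t+2\gamma\vartheta^2.$$

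For small $c_1$ and $\gamma$, this proves (13) with a fixed margin along every sequence $(L,S)$. By Fact 1, losing that margin on $\mathcal O$ has probability at most $\exp(-cn\|B\|_F^2)$. A union bound over the $3^n$ pairs $(L,S)$ proves the claim.

**Step II: A second certificate.** For a candidate $\pi$, compute $\hat B^\pi_{L,S}$ from the pairs $(x_{\pi(i)},y_i)$, and put

$$\zeta^\pi(L,S,A)=\frac{\sum_{i\in A}x_{\pi(i)}^\top\hat B^\pi_{L,S}\,y_i}{\max\{\|\hat B^\pi_{L,S}Y_A^\top\|_F,\ n^{7/8}\}}.$$

Call $\pi$ *weakly certified* if $\zeta^\pi(L,S,A)\ge\sqrt a\,\mu(|L|/n)$ for all $(L,S)$ as in Step I and all $A\subseteq[n]\setminus S$ of size $a$.

The truth is weakly certified w.h.p. To see this, condition on a predictor satisfying (13). The numerator is a Gaussian quadratic form with variance $O(n^2)$, bounded matrix norm, and mean $a\langle\hat B,B\rangle\ge cn\sqrt{n\log n}$. Also $\|\hat BY_A^\top\|_F^2$ has mean $(1+o(1))a\|\hat B\|_F^2$. By Fact 2, a fixed relative deviation of either has probability at most $e^{-cn\log n}$. There are at most $4^n$ triples.

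**Step III: Distant candidates fail.** Fix $\delta\in(0,\tau_h)$. Let $\pi$ be a candidate from the class with $d\ge\delta n$ wrong rows, and put $d'=\min(d,h)$. There are at most $n^{d'}$ such candidates.

Three-color the cycles as before. This gives disjoint sets $A_1,\dots,A_J$ of $a$ wrong rows each, with $J=\lfloor d'/a\rfloor-3$ and $A_j\cap\pi(A_j)=\emptyset$. Let

$$S_j=[n]\setminus(A_j\cup\pi(A_j)),\qquad L_j=S_j\setminus(A_{j+1}\cup\dots\cup A_J).$$

Then $|L_j|\ge n-(J-j+2)a\ge a$. Write $\hat B_j$ for the predictor built from $(L_j,S_j)$.

Decompose $x_i=\bar x_i+\tilde x_i$, where $\bar x_i=\mathbb E[x_i\mid y_i]$. The $\tilde x_i$ are independent of each other and of $Y$, with covariance $(I+BB^\top)^{-1}\preceq I$. The covariance of $\bar x_i$ is at most $BB^\top$. Split $\zeta^\pi(L_j,S_j,A_j)=\bar\zeta_j+\tilde\zeta_j$ accordingly in the numerator.

The true pairs indexed by $\pi(A_j)$ are independent of $(\hat B_j,Y_{A_j})$. Given the latter, $\bar\zeta_j$ is centered Gaussian with variance at most $n^{-7/4}\|B\|_F^2\|\hat B_jY_{A_j}^\top\|^2$. On $\mathcal O$ this is at most $n^{-1/4+o(1)}$. Hence

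$$\Pr(\mathcal O,\ \bar\zeta_j>\sqrt n)\le\exp(-n^{5/4-o(1)}),$$

which is negligible even after summing over all permutations.

Now condition on $Y$ and on $\tilde x_{\pi(i)}$ for $i\notin\bigcup_jA_j$. Reveal the remaining $\tilde x_{\pi(i)}$ block by block. The predictor $\hat B_j$ is known before block $j$ is revealed. So $\tilde\zeta_j$ is conditionally centered Gaussian with variance at most one.

The probability that $\tilde\zeta_j\ge\sqrt a\,\mu(|L_j|/n)-\sqrt n$ for all $j$ is therefore at most $e^{-\mathcal E}$, where

$$\mathcal E=\frac a2\sum_{j}\mu(|L_j|/n)^2-o(n\log n)\ge\frac n2\int_{1-d'/n}^1\mu(t)^2dt-C\gamma n\log n.$$

Here $C$ does not depend on $\gamma$. Since $\mu$ is increasing, (4) shows that the integral term is at least

$$(1-o(1))\frac{d'}h\mathcal J(\theta')\ge(1+\varepsilon-o(1))\,d'\log n.$$

Take $\gamma$ small relative to $\varepsilon\delta$. A union bound shows that w.h.p. every weakly certified candidate has fewer than $\delta n$ wrong rows. Output any such candidate. Letting $\delta$ decrease slowly with $n$ proves (b).

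**Step IV: Exact recovery.** In case (c), (4) lets us fix $\delta$ so small that $\mu(1-\delta)^2\ge(4+\varepsilon)\log n$ and Step I also holds with $\delta$ in place of $\gamma$.

Suppose two candidates differ exactly on $A$. Train $\hat B$ on their common pairs, with $L=S=[n]\setminus A$. The winner is the candidate with the strictly larger value of $\sum_{i\in A}x_{\pi(i)}^\top\hat By_i$. Output a weakly certified candidate that beats all other weakly certified candidates. There is at most one.

By Step III, it suffices to show that the truth beats every $\pi$ with $d=|A|<\delta n$. The predictor is independent of the rows in $A$, and w.h.p. it satisfies (13) for all such $A$. Given such a predictor, the margin

$$\Xi=\sum_{i\in A}(x_i-x_{\pi(i)})^\top\hat By_i$$

is a Gaussian quadratic form with bounded matrix norm. It satisfies

$$\mathbb E\Xi\ge d\|\hat B\|_F\sqrt{(4+\varepsilon)\log n},\qquad\operatorname{Var}\Xi=2d\|\hat B\|_F^2+O(d\|B\|_F^2)=(2+o(1))d\|\hat B\|_F^2.$$

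Fact 2 with $x=(1+\varepsilon/8)d\log n$ gives $\Pr(\Xi\le0)\le n^{-(1+\varepsilon/8)d}$. Summing over at most $n^d$ candidates for each $d\ge2$ proves (c). ∎

## Appendix C Proof of Theorem 2(a) and (d)

### C.1 A bound on the posterior mean

**Lemma 5.** *Let $K\succeq0$ be a fixed $n\times n$ matrix with $\|K\|\le C$ and $\operatorname{tr}K^2\ge cn$. Let $G\in\mathbb R^{n\times r}$ and $\sqrt m\,V\in\mathbb R^{m\times r}$ be independent standard Gaussian matrices, with $r\le m$. Put $Z=\sqrt\theta K^{1/2}G$, $\Omega=ZV^\top$ and $Y=\Omega+W$. Suppose $b:=\theta^2\operatorname{tr}K^2/m\le1-c$, and that $r=o(n)$ or $\theta\to0$. Then*

$$\mathbb E\big\|\mathbb E[\Omega\mid Y]\big\|_F^2\le(1+o(1))\frac{r^2b}{1-b}+O(\theta e^{-cn}).$$

*Proof.* Let $P=VV^\top$, and let hats denote conditional means given $Y$. Put

$$\mathsf s=\mathbb E\|\hat\Omega\|_F^2,\qquad\mathsf q=\mathbb E\|\hat P\|_F^2,\qquad\mathcal C=\mathbb E[(\Omega-\hat\Omega)^\top K(\Omega-\hat\Omega)\mid Y].$$

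Then $0\preceq\mathcal C\preceq\mathbb E[\Omega^\top K\Omega\mid Y]$. We use the fact that the derivative of a posterior mean in $Y_{ia}$ is the posterior covariance with $\Omega_{ia}$.

Integration by parts in $G$, with $(V,Y)$ fixed, gives $\mathbb E[Z-\theta KWV\mid V,Y]=0$. For a symmetric $r\times r$ matrix $N=N(V)$, integration by parts in $W$ then gives

$$\mathbb E\langle\hat\Omega,ZNV^\top\rangle=\theta\,\mathbb E\langle W,K\hat\Omega VNV^\top\rangle=\theta\,\mathbb E\operatorname{tr}(VNV^\top\mathcal C). \tag{14}$$

Next integrate by parts in $V$ against the field $\hat PV$, with $(G,Y)$ fixed, and then in $W$. Since $\mathbb E\operatorname{tr}\hat P=r$,

$$m\mathsf q=r^2+\mathbb E\langle W,\Omega\hat P\rangle=r^2+\mathbb E\langle\hat\Omega,\Omega P\rangle-\mathbb E\operatorname{tr}(\hat\Omega\hat P\hat\Omega^\top). \tag{15}$$

Outside an event of probability $e^{-cn}$, we have $V^\top V\preceq\beta I$ and $Z^\top KZ\preceq\beta\theta\operatorname{tr}(K^2)I$. Here $\beta$ is a constant, and by Fact 3 it can be taken arbitrarily close to one if $r=o(n)$. The exceptional event contributes $O(\theta e^{-cn})$ to each inequality below, and we omit these terms.

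Taking $N=I$ in (14) gives

$$\mathsf s\le\theta\,\mathbb E\operatorname{tr}(\hat P\,\Omega^\top K\Omega)\le\beta b\,m\mathsf q. \tag{16}$$

Taking $N=V^\top V$ and using $\mathcal C\succeq0$ gives $\mathbb E\langle\hat\Omega,\Omega P\rangle\le\beta\mathsf s$. The last trace in (15) is nonnegative, so $m\mathsf q\le r^2+\beta\mathsf s$. Hence $\mathsf s\le\beta br^2/(1-\beta^2b)$. This proves the lemma when $r=o(n)$.

If $\theta\to0$, then $b\to0$, and the same inequalities give

$$\mathbb E\|\hat P-(r/m)I\|_F^2=\mathsf q-r^2/m=o(r^2/m).$$

In the middle term of (16), split $\hat P$ into $(r/m)I$ and the remainder. The first part contributes exactly $br^2$. By Cauchy–Schwarz, the second contributes at most $\beta bm\sqrt{\mathsf q(\mathsf q-r^2/m)}=o(br^2)$. ∎

### C.2 Proof of Theorem 2(a)

Use the prior (6) with $\theta=(1-\varepsilon/2)\theta_*$. Then $\|B\|_F^2=(1+o_P(1))r\theta$. If $r=o(n)$, all nonzero $\theta_j$ equal $(1+o_P(1))\theta$. Otherwise $\|B\|=o_P(1)$. So $B\in\mathcal B(r,\rho)$ w.h.p., and conditioning on this event changes probabilities by $o(1)$.

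Let $\pi^\natural$ be a uniform derangement of the last $h$ rows, and put $k=n-h$.

In the unshuffled model, let $\mathcal L_j$ be the log density of $Y$ given $x_1,\dots,x_j$, relative to the standard Gaussian law. Put $\mathcal D_j=\mathbb E\mathcal L_j\ge0$ and $\hat\Omega_j=\mathbb E[XB\mid x_1,\dots,x_j,Y]$. By Fact 6,

$$\theta\,\frac{d\mathcal D_j}{d\theta}=\frac12\mathbb E\|\hat\Omega_j\|_F^2. \tag{17}$$

Write $\Psi(\chi)=-\frac{r^2}4\log(1-\theta^2\chi/\tau_m)$. We have $\Psi(\chi_1)=O(n\log n)$.

**Step I: The mean.** Given $X$, Lemma 5 applies with $K=XX^\top/p$. Outside an exponentially unlikely event, $K$ is bounded and $\operatorname{tr}K^2/n$ is within any fixed distance of $\chi_1$. Integrating (17) gives

$$\mathcal D_n\le(1+o(1))\Psi(\chi_1).$$

If $u\to0$, this is $o(n\log n)$.

If $\lim u>0$, apply Lemma 4 with $S=[n]$, $L=[k]$ and $\vartheta=\lim\theta$. Then $\chi=\chi_{1-\tau_h}$ and $\Phi=(1+o_P(1))r\theta/\Delta$. The estimates (10) also hold in expectation. For $\vartheta>0$, uniform integrability follows from

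$$|\langle KH,XB\rangle|\le r\|KH\|\|XB\|,\qquad\|KH\|_F^2\le n\|KH\|^2.$$

For $\vartheta=0$, the second bound still applies, and the first expectation was computed in the proof of Lemma 4. By Cauchy–Schwarz,

$$\mathbb E\|\hat\Omega_k\|_F^2\ge\frac{(\mathbb E\langle KH,XB\rangle)^2}{\mathbb E\|KH\|_F^2}=(1+o(1))\frac{r^2\theta^2\chi}{\tau_m-\theta^2\chi}.$$

The same holds at $v\theta$ for each fixed $v\in(0,1]$. Fatou's lemma and (17) give $\mathcal D_k\ge(1-o(1))\Psi(\chi_{1-\tau_h})$. In all cases,

$$\mathcal D_n-\mathcal D_k\le\mathcal J(\theta)+o(n\log n).$$

**Step II: Concentration.** The gradient of $\mathcal L_j$ in $Y$ is $\hat\Omega_j$. Its gradient in the revealed covariates is the posterior mean of the corresponding rows of $WB^\top$. By the chain rule and Jensen's inequality, its gradient in the standard Gaussian variables $(X,W,G,\sqrt mV)$ has expected squared norm $O(nr\theta)=o(n^2)$. The Poincaré inequality gives, w.h.p.,

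$$\mathcal L_n-\mathcal L_k\le\mathcal J(\theta)+o(n\log n).$$

**Step III: Change of measure.** Let $\mathbb P_\pi$ be the law of $(X,Y)$ given $\pi^\natural=\pi$. Let $\mathbb Q_k$ be the law obtained by replacing the last $h$ covariates by independent copies. It does not depend on $\pi$. Under $\mathbb P_\pi$, the variable $\log(d\mathbb P_\pi/d\mathbb Q_k)$ is distributed as $\mathcal L_n-\mathcal L_k$.

A fixed guess agrees with a uniform derangement on at least $\lambda h$ of the last $h$ rows with probability at most $e^{O(n)}n^{-\lambda h}$. So any estimator achieves this agreement with probability at most

$$o(1)+\exp\big(\mathcal J(\theta)-\lambda h\log n+o(n\log n)\big).$$

By (4), $\mathcal J(\theta)\le(1-\varepsilon/2)^2\tau_hn\log n$. The bound therefore tends to zero for $\lambda=1-\varepsilon/2$. If $u\to0$, then $\mathcal J(\theta)=o(n\log n)$, and it tends to zero for every $\lambda>0$. ∎

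### C.3 Proof of Theorem 2(d)

Give $B$ independent $N(0,\vartheta/p)$ entries, where now $\vartheta=(1-\varepsilon/2)\mathsf{snr}_{\rm sw}$. Then $B\in\mathcal B(r,\rho)$ w.h.p., and

$$\mu^2:=m\vartheta^2/\tau_p=(1+o(1))(1-\varepsilon/2)^2\,4\log n.$$

Let $\pi^\natural$ be uniform on the permutations of the last $h$ rows. The optimal estimator maximizes the marginal likelihood. So it suffices to find, w.h.p., a transposition that increases this likelihood.

Relabel so that $\pi^\natural$ is the identity, and define $F$ by (3) with $K=XX^\top/p$. Given $X$, the columns of $Y$ are independent Gaussians with precision matrix $I-F$. Choose $1-\varepsilon/2<b<1$ and $0<\eta<\min(1-b^2,1/2)$. Fix a set $A$ of $\lfloor n^{1-\eta}\rfloor$ of the last $h$ rows, and let $\Gamma=F_{A,A^c}Y_{A^c}$ have rows $\Gamma_i$.

We have $F=\vartheta K+O(\vartheta^2)$ in norm. Standard Wishart bounds and Fact 3 give, w.h.p. and in spectral norm,

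$$\|F_{AA}-\vartheta I\|\le C\vartheta n^{-\eta/2},\qquad F_{A,A^c}F_{A^c,A}=\frac{\vartheta^2}{\tau_p}(I+o(1)),\qquad\Gamma\Gamma^\top=\mu^2(I+o(1)).$$

Given $(X,Y_{A^c})$, we can write $Y_A=(I-F_{AA})^{-1}\Gamma+(I-F_{AA})^{-1/2}W'$ with $W'$ standard Gaussian. The matrix $N=W'\Gamma^\top(\Gamma\Gamma^\top)^{-1/2}$ has independent standard normal entries. A Gaussian union bound gives, uniformly over $i,j\in A$,

$$y_i^\top\Gamma_j=\mu^2\mathbf 1_{i=j}+\mu N_{ij}+o_P(\log n).$$

Let $\Pi$ transpose $i,j\in A$. Its log likelihood ratio against the truth is

$$-(y_i-y_j)^\top(\Gamma_i-\Gamma_j)+\tfrac12\langle Y_A,(\Pi F_{AA}\Pi-F_{AA})Y_A\rangle.$$

The matrix in the second term has rank at most two, trace zero and norm $O(\vartheta n^{-\eta/2})$. By Fact 2 given $X$, this term is $o_P(1)$ uniformly in $i,j$. The log likelihood ratio is therefore

$$-2\mu^2+\mu(N_{ij}+N_{ji}-N_{ii}-N_{jj})+o_P(\log n).$$

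W.h.p., $n^{1-\eta-b^2/2+o(1)}$ indices have $N_{ii}\le-b\sqrt{\log n}$. Among them, $n^{2-2\eta-2b^2+o(1)}\to\infty$ pairs have $N_{ij},N_{ji}\ge b\sqrt{\log n}$. For each such pair the log likelihood ratio is at least $2\mu(2b\sqrt{\log n}-\mu)-o(\log n)>0$. ∎

## Appendix D Proof of Theorem 3

For (b), test whether the algorithm's output is strongly certified. Under (6), all $r$ nonzero $\theta_j$ equal $(1+o_P(1))\theta$, so Theorem 1(b) applies.

For (a), apply Fact 7 given $X$, followed by Cauchy–Schwarz over $X$. It suffices to bound $\mathbb E\sum_{d\le D}\Xi^d/d!$, where

$$\Xi=\langle\Pi XB,\Pi'XB'\rangle=\theta\operatorname{tr}(G^\top EG'N),\qquad E=X^\top\Pi^\top\Pi'X/p,\qquad N=V'^\top V,$$

and primes denote independent copies.

Let $k$ be the number of fixed points of $\Pi^\top\Pi'$. Wick's formula gives $\mathbb E[\|E\|_F^2\mid\Pi,\Pi']=n+k^2/p+O(1)$.

Fix a small $\eta>0$. The number of points fixed by both permutations is hypergeometric, with mean $((1-\tau_h)^2+o(1))n$. The probability that the permutations agree on $\eta n$ moved points is at most $e^{O(n)}n^{-\eta n}$. Thus $k\le((1-\tau_h)^2+2\eta)n$ except with probability $e^{-cn}$.

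Since $\theta<\theta_{\rm spec}(1-\tau_h)$, Facts 1 and 3 show that the event

$$\mathcal G=\{\|E\|\le C,\ \ \theta^2\|E\|_F^2\le(1-c_2)m,\ \ \|N\|\le\eta,\ \ \|V\|^2\le1+\eta\}$$

has probability at least $1-e^{-cn}$, with $c_2>0$ independent of $\eta$.

This event does not involve $(G,G')$, so the odd moments of $\Xi$ vanish on it. Let $s_i(\cdot)$ denote singular values. On $\mathcal G$, for small $\eta$, the conditional expectation of the series over $(G,G')$ is at most

$$\mathbb E_{G,G'}e^\Xi=\prod_{i,j}\big(1-\theta^2s_i(E)^2s_j(N)^2\big)^{-1/2}\le\exp\big(\tfrac12(1-c_2/2)\,m\|N\|_F^2\big).$$

Given $V$ with $\|V\|^2\le1+\eta$, the variable $m\|N\|_F^2$ is stochastically dominated by $1+\eta$ times a chi-square with $r^2$ degrees of freedom. So $\mathcal G$ contributes at most $e^{Cr^2}$.

Given the permutations, $\Xi$ is a Gaussian polynomial of degree six with polynomially bounded second moment. Hypercontractivity gives $\mathbb E\Xi^{2d}\le n^{Cd}$ for $d\le D$. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes at most $e^{-cn}n^{CD}=o(1)$. ∎

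## Appendix E Useful Facts

For Facts 1 and 2, see Boucheron et al. (2013).

**Fact 1.** Let $\varphi$ be a function of a standard Gaussian vector that is $\ell$-Lipschitz on a set $\mathcal O$. If $\Pr(\mathcal O,\ \varphi\ge v)\ge1/2$, then $\Pr(\mathcal O,\ \varphi\le v-w)\le e^{-w^2/(2\ell^2)}$ for $w>0$. For smooth $\varphi$, the Poincaré inequality states $\operatorname{Var}\varphi\le\mathbb E\|\nabla\varphi\|^2$.

**Fact 2.** Let $\Xi=\omega^\top E\omega$, with $\omega$ standard Gaussian and $E$ symmetric. Then $\operatorname{Var}\Xi=2\|E\|_F^2$, and for either sign,

$$\Pr\big(\pm(\Xi-\mathbb E\Xi)>\sqrt{2x\operatorname{Var}\Xi}+2\|E\|x\big)\le e^{-x}.$$

**Fact 3.** Let $G,G'$ be independent standard Gaussian matrices whose numbers of rows are of order $n$, with $o(n)$ columns. Let $E$ be fixed with $\|E\|\le C$. For each $\eta>0$, except with probability $e^{-cn}$,

$$\|G^\top EG-\operatorname{tr}(E)I\|\le\eta n,\qquad\|G^\top EG'\|\le\eta n.$$

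This follows from Fact 2 and a net of size $e^{o(n)}$. It also holds with $\sqrt p\,U$ in place of $G$, for a Haar frame $U=G(G^\top G)^{-1/2}$ in $\mathbb R^p$.

**Fact 4.** If $\psi:\mathbb R\to\mathbb R$ is $\ell$-Lipschitz and $M,M'$ are symmetric, then $\|\psi(M)-\psi(M')\|_F\le\ell\|M-M'\|_F$.

**Fact 5** (Silverstein, 1995; Rubio and Mestre, 2011). In the setting of Appendix A.1, take $F$ deterministic and $z$ nonreal. Then $n^{-1}\operatorname{tr}(zI-W_0^\top FW_0/n)^{-1}$ converges in probability to a solution $s(z)$ of $g(s(z))=z$. For deterministic $E$ of bounded norm, $n^{-1}\operatorname{tr}E[R(z)-(I-s(z)F)^{-1}]\to0$ in probability.

**Fact 6** (Guo et al., 2005). Let $Y=\sqrt\theta\,\Omega_0+W$, with $\Omega_0$ square integrable and independent of the standard Gaussian $W$. The relative entropy of $Y$ with respect to $W$ has derivative $\frac12\mathbb E\|\mathbb E[\Omega_0\mid Y]\|_F^2$ in $\theta$.

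**Fact 7** (Kunisky et al., 2022). Let $Y=\Omega+W$, with $\Omega$ independent of the standard Gaussian $W$ and having all moments. The supremum of $(\mathbb Ef(Y))^2/\mathbb Ef(W)^2$ over polynomials of degree at most $D$ equals $\mathbb E\sum_{d\le D}\langle\Omega,\Omega'\rangle^d/d!$, where $\Omega'$ is an independent copy of $\Omega$.
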